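\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\bE}{\overline E}
\newcommand{\eps}{\varepsilon}

\title{Deterministic Minimax Impulse Control without a Fixed Cost:\\
an Exact Criterion for the Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the finite horizon minimax impulse control problem with
state-dependent jumps and a nonnegative impulse cost. Under local
regularity and compactness assumptions and a Lyapunov condition at
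infinity, we prove that the Isaacs quasi-variational inequality
satisfies the comparison principle for semicontinuous functions if and
only if no compact set is a trap for the impulses of zero cost. The
value function is then continuous, and it is the unique viscosity
solution in a class restricted only from below. The theorem also holds
for a weighted form of the inequality, which covers proportional
transaction costs. For a fixed cost and jumps of linear growth, the
lower bound that defines the class is logarithmic, and we find its
optimal constant.
\end{abstract}

\noindent{\bf Keywords}: Impulse control; Differential games;
Quasi-variational inequality; Viscosity solution; Comparison principle;
Transaction costs

\section{Introduction}

This paper concerns a zero-sum differential game on a finite time
interval. The maximizer uses a measurable control, and the minimizer
makes the state jump by $g(t,x,\xi)$ at the cost $C(t,x,\xi)$.

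The link between impulse control and quasi-variational inequalities
(QVIs) goes back to Bensoussan and Lions \cite{BL}. Viscosity solutions
were applied to deterministic impulse control by Barles \cite{B}, and to
games by Yong \cite{Y} and by El Farouq, Barles and Bernhard \cite{EBB}.
Our starting point is the work of El Asri \cite{EA}, where $g$ is
Lipschitz, all data have linear growth, and the costs are bounded from
below. The value function is characterized there as the only continuous
viscosity solution of the Isaacs QVI that is bounded from below and has
linear growth. Stochastic versions, which we do not treat, are due to
Azimzadeh \cite{Az} and Perninge \cite{P}. The latter allows polynomial
growth, provided that the jumps do not increase $|x|$ outside a ball.
All these results on games use a fixed cost, $C\ge\alpha>0$.

Without a fixed cost the QVI may have many solutions. El Farouq and
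Bernhard \cite{EB} obtained a uniqueness theorem for a particular game,
which models option pricing with proportional costs. El Farouq \cite{EF}
restored uniqueness in a one-player infinite horizon problem by changing
the QVI. For the general game, uniqueness is stated in \cite{EA2} with
$C>0$ in place of $C\ge\alpha$, but Example \ref{ex:infty} below shows
that this statement needs a further hypothesis.

Our purpose is to find the exact condition that replaces the fixed cost.
We take $C\ge0$. Apart from local regularity and compactness, we assume
a Lyapunov condition, which makes it infinitely expensive to reach
infinity and controls the negative parts of the running and terminal
costs. No upper bound on the costs or the solutions is imposed. We
obtain three results.
\begin{itemize}
\item The classical QVI satisfies the comparison principle for
semicontinuous functions \emph{if and only if} there is no bounded
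infinite chain of simultaneous jumps of zero cost, limits of impulses
being counted as impulses. The value function is then continuous and is
the only solution in a class restricted only from below
(Theorem \ref{main} and Corollary \ref{cor:classical}).
\item Proportional costs violate this condition. We therefore divide the
impulse term of the QVI by a weight $\ell(\xi)$, which measures the size
of the impulse. If the small jumps, divided by their weight, are locally
Lipschitz in $x$, comparison holds \emph{if and only if} there is no
trap in the sense of Definition \ref{def:trap} (Theorem \ref{main}).
This gives continuity and uniqueness for state-dependent proportional
and concave power costs (Corollary \ref{cor:prop}).
\item Let the impulse set be compact, the drift of linear growth, the
costs bounded from below and $C\ge\alpha>0$. Then uniqueness holds among
all solutions bounded from below, for every continuous $g$. If
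$|g|\le L(1+|x|)$, it holds among the solutions
$w\ge-\kappa\log(1+|x|)-M$ when $\kappa<\alpha/\log(1+L)$, and it can
fail when $\kappa=\alpha/\log(1+L)$ (Corollary \ref{cor:fixed}).
\end{itemize}

Several ingredients are borrowed. We use the doubling of variables
\cite{CIL}, relaxed limits \cite{BP}, and the multiplication of a
subsolution by a factor less than one, as in \cite{EA}. Small jumps are
evaluated on the test function, as for integro-differential equations
\cite{BI}. The weighted impulse term resembles the global slope studied
in \cite{LT}. The absence of traps is an analogue of the no-loop
condition of switching problems \cite{IK}. Traps are defined by the
normal condition of viability theory \cite{Au}, and they play the role of
the Aubry set as a uniqueness set \cite{FS}.

Section 2 describes the game and the assumptions. Section 3 contains the
dynamic programming inequalities. In Section 4 we introduce the weighted
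QVI and show that the value function solves it. Section 5 proves the
comparison criterion, deduces continuity and uniqueness, and ends with
applications and counterexamples.

\section{Formulation of the problem and preliminary results}

\subsection{Setting of the problem}

Let $S=[0,T]\times\R^m$. For $z=(t,x)\in S$ and an impulse $\xi$ we write
$$z^\xi=(t,x+g(t,x,\xi)).$$
The gradient in $x$ is denoted by $D$, and
$\langle x\rangle=(1+|x|^2)^{1/2}$. Local extrema and the semicontinuous
envelopes $w^*,w_*$ are taken relative to $S$.

Fix $(t,x)\in S$. The maximizer chooses $\tau$ in the set $\Omega_t$ of
measurable maps from $[t,T]$ to a compact metric space $\cK$. The
minimizer chooses a finite, possibly empty, list
$\pi=((t_k,\xi_k))_{1\le k\le n}$. Here the $\xi_k$ belong to a nonempty
set $E$, and $t=t_0\le t_1\le\dots\le t_n\le t_{n+1}=T$. The trajectory
$y$ consists of arcs $y_k:[t_k,t_{k+1}]\to\R^m$, $0\le k\le n$, with
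\begin{equation}\label{dyn}
\left\{\begin{array}{l}
\dot y_k(s)=f(s,y_k(s),\tau(s)),\qquad y_0(t)=x,\\[2pt]
y_k(t_k)=y_{k-1}(t_k)+g(t_k,y_{k-1}(t_k),\xi_k),\qquad 1\le k\le n.
\end{array}\right.
\end{equation}
A \emph{stage} of the play is a pair $(j,s)$ with $0\le j\le n$ and
$s\in[t_j,t_{j+1}]$. Stages are ordered lexicographically. At stage
$(j,s)$ the position is $(s,y_j(s))$ and the amount already paid is
$$P(j,s)=\int_t^s\psi(r,y(r),\tau(r))\,dr
+\sum_{k=1}^jC(t_k,y_{k-1}(t_k),\xi_k).$$
The pay-off is $J(t,x,\pi,\tau)=P(n,T)+G(y_n(T))$.

\begin{defi}
A \emph{strategy} is a map $\varphi$ from $\Omega_t$ to the set of lists
with the following property: if $s\in[t,T]$ and $\tau_1=\tau_2$ a.e.\ on
$[t,s]$, then $\varphi(\tau_1)$ and $\varphi(\tau_2)$ have the same
sublist of impulses with times in $[t,s]$.
\end{defi}

The value function is
$$v(t,x)=\inf_\varphi\sup_{\tau\in\Omega_t}J(t,x,\varphi(\tau),\tau).$$
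We denote by $v_n$ the same infimum over the strategies that never use
more than $n$ impulses. Thus $v\le v_n\le v_0$.

\subsection{Assumptions}

The following conditions are in force unless other hypotheses are stated.
\begin{enumerate}
\item[(1)] The functions $f:S\times\cK\to\R^m$, $\psi:S\times\cK\to\R$ and
$G:\R^m\to\R$ are continuous, and $f$ is locally Lipschitz in $x$,
uniformly in $(t,\tau)$.

\item[(2)] The set $E$ is dense in a metric space $\bE$, and
$$g(z,\xi)=\ell(\xi)\hat g(z,\xi),\qquad C(z,\xi)=\ell(\xi)\hat C(z,\xi),$$
where $\ell:\bE\to[0,1]$, $\hat g:S\times\bE\to\R^m$ and
$\hat C:S\times\bE\to[0,\infty)$ are continuous and $\ell>0$ on $E$. For
every $R$, the set
$\{(t,x,\xi)\in S\times\bE:\ |x|\le R,\ C(t,x,\xi)\le R\}$ is compact.

\item[(3)] For some $\ell_0>0$, the function $\hat g$ is locally
Lipschitz in $x$, uniformly in $t$ and in those $\xi$ for which
$\ell(\xi)<\ell_0$.

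\item[(4)] There are $K>0$ and $\rho\in C^1(\R^m)$, with $\rho\ge1$ and
$\rho(x)\to\infty$ as $|x|\to\infty$, such that everywhere
$$D\rho\cdot f\le K\rho,\qquad \psi\ge-K\rho,\qquad
\rho(x+g(t,x,\xi))-\rho(x)\le C(t,x,\xi).$$

\item[(5)] For some $\tau_0\in\cK$, the negative parts of the costs satisfy
$G^-(x)+\sup_t\psi^-(t,x,\tau_0)=o(\rho(x))$ as $|x|\to\infty$.
\end{enumerate}

The set $E_0=\{\xi\in\bE:\ell(\xi)=0\}$ is compact by (2). Its elements
are the infinitesimal impulses. If $E$ is compact and $g$ and $C\ge0$ are
continuous, then (2) holds with $\ell\equiv1$ and (3) is void. For
proportional costs we shall take $\ell=\min(|\xi|,1)$, and $E_0$ will be
the sphere of directions.

\begin{rem}
In \cite{EA} the impulse ranges over $\R^m$, and $g$ and $C$ are bounded
in $\xi$. Suppose that their continuity in $(t,x)$ is uniform in $\xi$.
Identify $\xi$ with the pair $(g(\cdot,\xi),C(\cdot,\xi))$, and let $\bE$
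be the closure of these pairs for locally uniform convergence. By
Ascoli's theorem $\bE$ is compact, so (2) and (3) hold with
$\ell\equiv1$. Conditions (4) and (5) are checked in Corollary
\ref{cor:fixed}.

Some uniformity in $\xi$ has to be understood in \cite{EA}. Indeed, take
$m=1$, $f=\psi=0$, $C=1$, $G=2\min(|x|,1)$ and
$g=\min\{1,|\xi|(T/2-t)^+\}$. Then $v(t,-1)$ equals $1$ for $t<T/2$ and
$2$ for $t\ge T/2$.
\end{rem}

\subsection{Admissible strategies}

By (4), $e^{-Ks}\rho(y_k(s))$ is nonincreasing along each arc, and an
impulse increases $\rho$ by at most its cost. Hence (\ref{dyn}) has a
unique solution up to time $T$, so that every strategy is admissible. If
$\Sigma$ is the total impulse cost, then
\begin{equation}\label{traj}
\rho(y_j(s))\le e^{KT}(\rho(x)+\Sigma)\quad\mbox{at every stage.}
\end{equation}

\begin{defi}
The class $\cC$ consists of the locally bounded functions $w:S\to\R$ such
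that $w\ge-\theta\rho-M$ for some $\theta\in[0,1)$ and $M\ge0$.
\end{defi}

For such a function, (4) gives
\begin{equation}\label{coer}
w(z^\xi)+C(z,\xi)\ge(1-\theta)C(z,\xi)-\theta\rho(x)-M,
\qquad z=(t,x)\in S,\ \xi\in\bE.
\end{equation}

\begin{theo}\label{bounds}
The functions $v_n$ are locally bounded, uniformly in $n$, and $v\in\cC$.
\end{theo}

\begin{proof}
By (\ref{traj}) with $\Sigma=0$, the function $v_0$ is locally bounded.
Let $\delta=1/(2(1+T)e^{KT})$. By (5) there is $M\geq0$ such that $G$ and
$\psi(\cdot,\tau_0)$ are at least $-\delta\rho-M$. Against the constant
control $\tau_0$, (\ref{traj}) gives, for every list,
$$J\ge\Sigma-\tfrac12(\rho(x)+\Sigma)-(1+T)M.$$
Therefore $-\rho/2-(1+T)M\le v\le v_n\le v_0$.
\end{proof}

\section{The value function}

\subsection{Dynamic programming principle}

Let $N[w](z)=\inf_{\xi\in E}[w(z^\xi)+C(z,\xi)]$. The following
inequalities are standard (compare \cite{EBB}). We prove them because no
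fixed cost is available here.

\begin{pro}\label{dpp}
Let $(t,x)\in S$.
\begin{enumerate}
\item[(i)] We have $v\le N[v]$ and $v_{n+1}\le N[v_n]$.
\item[(ii)] Let $u$ be $v$ or $v_n$, and let $y^\tau$ be the trajectory
from $(t,x)$ without impulses. Then $u(T,\cdot)\le G$ and, for
$s\in[t,T]$,
$$u(t,x)\le\sup_{\tau\in\Omega_t}
\Big[\int_t^s\psi(r,y^\tau(r),\tau(r))\,dr+u(s,y^\tau(s))\Big].$$
\item[(iii)] For every strategy $\varphi$, every $\tau\in\Omega_t$ and
every stage $(j,s)$ of the play $(\varphi(\tau),\tau)$,
$$\sup_{\tau'\in\Omega_t}J(t,x,\varphi(\tau'),\tau')\ge P(j,s)+v(s,y_j(s)).$$
\end{enumerate}
\end{pro}

\begin{proof}
(i) Put the impulse $(t,\xi)$ in front of any strategy from $(t,x)^\xi$.

(ii) The empty list gives $u(T,\cdot)\le G$. For each $x'$ choose an
$\eps$-optimal strategy $\varphi_{x'}$ for $u(s,x')$. The map
$\tau\mapsto\varphi_{y^\tau(s)}(\tau|_{[s,T]})$ is a strategy from
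$(t,x)$, because it makes no impulse before $s$ and $y^\tau(s)$ depends
only on $\tau|_{[t,s]}$. Its pay-off exceeds the right-hand side by at
most $\eps$.

(iii) For $\tau''\in\Omega_s$, let $\tau'$ equal $\tau$ on $[t,s)$ and
$\tau''$ on $[s,T]$. The lists $\varphi(\tau')$ and $\varphi(\tau)$ agree
on $[t,s]$. So they have the same first $j$ impulses, and the remaining
impulses of $\varphi(\tau')$ occur in $[s,T]$. These remaining impulses
define a strategy $\tilde\varphi(\tau'')$ from time $s$, and
$$J(t,x,\varphi(\tau'),\tau')=P(j,s)+J(s,y_j(s),\tilde\varphi(\tau''),\tau'').$$
Take the supremum over $\tau''$.
\end{proof}

\subsection{Terminal value}

Set $G_1=v(T,\cdot)$. This is the infimum, over all finite chains of
impulses at time $T$, of the cost of the chain plus the value of $G$ at
its end. It is the terminal datum used in \cite{EA}. Without a fixed cost
the length of the useful chains is not bounded, and we do not yet know
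that $G_1$ is continuous. We shall therefore write the terminal condition
as a QVI involving $G$ only. The condition $w(T,\cdot)=G_1$ is recovered
in Theorem \ref{main}.

\section{Viscosity characterization of the value function}

Let $F(z,a,p)=\min_{\tau\in\cK}[-a-p\cdot f(z,\tau)-\psi(z,\tau)]$. We
study the weighted Isaacs QVI
\begin{equation}\label{qvi}
\max\Big\{F(z,\partial_tw,Dw),\
\sup_{\xi\in E}\frac{w(z)-w(z^\xi)-C(z,\xi)}{\ell(\xi)}\Big\}=0,
\end{equation}
in which $F$ is replaced by $w-G$ at $t=T$. For $\ell\equiv1$ this is the
classical QVI
\begin{equation}\label{cqvi}
\max\{F(z,\partial_tw,Dw),\ w-N[w]\}=0.
\end{equation}
To interpret (\ref{qvi}) for nonsmooth $w$, put
$$q[w](z,p,\xi)=\begin{cases}
\dfrac{w(z)-w(z^\xi)-C(z,\xi)}{\ell(\xi)},&\xi\in\bE\setminus E_0,\\[8pt]
-p\cdot\hat g(z,\xi)-\hat C(z,\xi),&\xi\in E_0,
\end{cases}$$
and $Q[w](z,p)=\sup_{\xi\in\bE}q[w](z,p,\xi)$.

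\begin{defi}\label{def:visc}
All test functions $\phi$ below are of class $C^1$.
\begin{enumerate}
\item[(i)] An upper semicontinuous $u:S\to\R$ is a \emph{subsolution} if
$u\le N[u]$ on $S$, $u(T,\cdot)\le G$, and
$F(z,\partial_t\phi(z),D\phi(z))\le0$ whenever $u-\phi$ has a local
maximum at $z=(t,x)$ with $t<T$.
\item[(ii)] A lower semicontinuous $w:S\to\R$ is a \emph{supersolution} if
$$\max\{F(z,\partial_t\phi(z),D\phi(z)),\ Q[w](z,D\phi(z))\}\ge0$$
whenever $w-\phi$ has a local minimum at $z=(t,x)$ with $t<T$, and
$$\max\{w(T,x)-G(x),\ Q[w]((T,x),D\phi(x))\}\ge0$$
whenever $w(T,\cdot)-\phi$ has a local minimum at $x$.
\item[(iii)] A locally bounded $w$ is a \emph{solution} if $w^*$ is a
subsolution and $w_*$ is a supersolution.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:q}
Let $z=(t,x)\in S$, $\phi\in C^1(\R^m)$ and $p=D\phi(x)$.
\begin{enumerate}
\item[(a)] Let $u(t,\cdot)$ be upper semicontinuous and let $\lambda>0$.
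If $u(z)\le u(z^\xi)+\lambda C(z,\xi)$ for all $\xi\in E$, then the same
holds for all $\xi\in\bE$. If moreover $u(t,\cdot)-\phi$ has a local
maximum at $x$, then $-p\cdot\hat g(z,\xi)\le\lambda\hat C(z,\xi)$ for
all $\xi\in E_0$.
\item[(b)] If $w\in\cC$ is lower semicontinuous and $w(t,\cdot)-\phi$ has
a local minimum at $x$, then the supremum $Q[w](z,p)$ is attained.
\end{enumerate}
\end{lem}

\begin{proof}
If $\xi_n\to\xi\in E_0$ and $\ell(\xi_n)>0$, then
\begin{equation}\label{quot}
\frac{\phi(x)-\phi(x+g(z,\xi_n))}{\ell(\xi_n)}\longrightarrow
-p\cdot\hat g(z,\xi).
\end{equation}

(a) The first claim follows from density and upper semicontinuity. For
the second, take $\xi_n\in E$ tending to $\xi$. For large $n$ the
numerator in (\ref{quot}) is at most
$u(z)-u(z^{\xi_n})\le\lambda\ell(\xi_n)\hat C(z,\xi_n)$.

(b) The function $q=q[w](z,p,\cdot)$ is upper semicontinuous off $E_0$.
It is also upper semicontinuous at the points of $E_0$, because
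$w(z)-w(z^{\xi_n})$ is eventually at most the numerator in (\ref{quot}).
Along a maximizing sequence, $w(z)-w(z^\xi)-C(z,\xi)=\ell q$ is bounded
from below. Thus $C$ is bounded by (\ref{coer}), and by (2) a subsequence
converges.
\end{proof}

\begin{rem}\label{rem:def}
By Lemma \ref{lem:q}(a), a subsolution satisfies $\max\{F,Q\}\le0$ at
every point with $t<T$ where it is touched from above. Conversely, this
inequality implies $u\le N[u]$ on $S$ for continuous $u$, since such
points are dense. For $\ell\equiv1$ and continuous $w$ we have
$Q[w]=w-N[w]$. So in that case Definition \ref{def:visc} gives, for
$t<T$, the usual viscosity solutions of (\ref{cqvi}). Allowing several
simultaneous impulses in $N$, as in \cite{EA}, does not change $N[w]$
when $w\le N[w]$.
\end{rem}

\begin{theo}\label{exist}
The value function $v$ is a solution of (\ref{qvi}). Moreover, the
function
$\bar v(z)=\limsup_{n\to\infty,\,z'\to z}v_n(z')$ is a subsolution.
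\end{theo}

\begin{proof}
\emph{Subsolutions.} Let $(u_n)$ be the sequence $(v_n)$ or the constant
sequence $v$, and let $u$ be $\bar v$ or $v^*$ accordingly. Given
$z=(t,x)$, choose $n_j\to\infty$ and $z_j=(t_j,x_j)\to z$ with
$u_{n_j}(z_j)\to u(z)$. Proposition \ref{dpp}(i) gives
$u(z)\le u(z^\xi)+C(z,\xi)$ for each $\xi\in E$. If $t=T$, Proposition
\ref{dpp}(ii) with $s=T$ gives $u(z)\le G(x)$.

Now let $t<T$, and let $u\le\phi$ near $z$ with equality at $z$. Suppose
that $F(z,\partial_t\phi,D\phi)>0$. There are $\gamma>0$ and a compact
neighbourhood $\cN$ of $z$ on which $u\le\phi$ and
$\partial_t\phi+D\phi\cdot f+\psi\le-\gamma$ for all $\tau\in\cK$. By
compactness, $\limsup_n\sup_\cN(u_n-\phi)\le0$. Fix $h\in(0,T-t)$ so small
that, for large $j$, the trajectories from $z_j$ without impulses stay in
$\cN$ until time $t_j+h$. Proposition \ref{dpp}(ii) then yields
$u_{n_j}(z_j)\le\phi(z_j)-\gamma h+o(1)$, a contradiction.

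\emph{Supersolution.} Let $w=v_*$, which belongs to $\cC$. Suppose that
the inequality of Definition \ref{def:visc}(ii) fails for $\phi$ at
$\bar z=(\bar t,\bar x)$. If $\bar t=T$, we regard $\phi$ as a function on
$S$ independent of $t$. After subtracting a constant and a square from
$\phi$, we may assume that $w(\bar z)=\phi(\bar z)$ and that $w>\phi$ for
$0<|z-\bar z|\le2r_0$, with the restriction $t=T$ if $\bar t=T$. We shall
choose $r\in(0,r_0]$ and $\gamma>0$ small, and we write
$\cN=\{z\in S:|z-\bar z|\le r\}$.

The function
$$\Psi(z,\xi)=\hat C(z,\xi)+\int_0^1D\phi(t,x+sg(z,\xi))\cdot\hat g(z,\xi)\,ds$$
is continuous, and $\ell\Psi=C(z,\xi)+\phi(z^\xi)-\phi(z)$. On the compact
set $\{\bar z\}\times E_0$ we have $g=0$, and also $\Psi>0$ because
$Q[w](\bar z,D\phi(\bar z))<0$. So there is an open set $O\supset E_0$,
empty if $E_0$ is empty, such that for small $r$
\begin{equation}\label{small}
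\phi(z^\xi)+C(z,\xi)\ge\phi(z),\quad |g(z,\xi)|<r_0
\qquad(z\in\cN,\ \xi\in O).
\end{equation}
For small $r$ and $\gamma$ we also have
\begin{equation}\label{large}
w(z^\xi)+C(z,\xi)\ge\phi(z)+\gamma\qquad(z\in\cN,\ \xi\in\bE\setminus O).
\end{equation}
Otherwise there are $z_n\to\bar z$ and $\xi_n\notin O$ with
$w(z_n^{\xi_n})+C(z_n,\xi_n)\le\phi(z_n)+1/n$. By (\ref{coer}) and (2), a
subsequence of $(\xi_n)$ tends to some $\xi\notin O$. Then $\ell(\xi)>0$,
and lower semicontinuity gives $q[w](\bar z,D\phi(\bar z),\xi)\ge0$, which
is false.

If $\bar t<T$, we take $r<T-\bar t$ and use $F<0$ to find
$\bar\tau\in\cK$ such that
$\partial_t\phi+D\phi\cdot f(\cdot,\bar\tau)+\psi(\cdot,\bar\tau)\ge0$ on
$\cN$, decreasing $r$ if necessary. We then put $c=0$. If $\bar t=T$, we
take any $\bar\tau$ and choose $c\geq0$ so that this expression is at
least $-c$ on $\cN$. In this case $w(\bar z)<G(\bar x)$, so we may also
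assume that $G\ge\phi+\gamma$ on $\cN$. With $r$ now fixed, lower
semicontinuity and compactness give $h>0$ such that, after decreasing
$\gamma$,
\begin{equation}\label{ring}
w(z)\ge\phi(z)+\gamma\quad\mbox{if } r\le|z-\bar z|\le2r_0
\mbox{ and } t\ge\bar t-h.
\end{equation}

Let $z=(t,x)$ satisfy $|z-\bar z|<\min(r,h)$. Play any strategy $\varphi$
from $z$ against the constant control $\bar\tau$. Stop at the first stage
at which an impulse outside $O$ has just been made, or the distance to
$\bar z$ is at least $r$, or the play ends. This stage exists because
there are finitely many continuous arcs. Put $e=c(T-t)$. By
(\ref{small}) and the choice of $\bar\tau$, the inequality
$$P(j,s)+\phi(s,y_j(s))\ge\phi(z)-e$$
holds at all earlier stages. It also holds at the stopping stage, unless
an impulse outside $O$ has just been made.

If such an impulse has been made, we apply (\ref{large}). If not, and the
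distance is at least $r$, then the distance is at most $2r_0$ and we
apply (\ref{ring}). In both cases
$P(j,s)+v(s,y_j(s))\ge\phi(z)-e+\gamma$ at the stopping stage. In the
remaining case the play ends in $\cN$, so $\bar t=T$ and
$J\ge\phi(z)-e+\gamma$. Since $\varphi$ is arbitrary, Proposition
\ref{dpp}(iii) gives $v(z)\ge\phi(z)-e+\gamma$. As $z\to\bar z$ we have
$e\to0$. Hence $w(\bar z)\ge\phi(\bar z)+\gamma$, a contradiction.
\end{proof}

\section{Uniqueness of the solution of the quasi-variational inequality}

\subsection{Traps and comparison}

We call $p\in\R^m$ a \emph{normal} to a set $A\subset\R^m$ at $x\in A$ if
$p=D\chi(x)$ for some $\chi\in C^1(\R^m)$ whose restriction to $A$ has a
local maximum at $x$. The zero vector is always a normal.

\begin{defi}\label{def:trap}
A nonempty compact set $A\subset\R^m$ is a \emph{trap at time $t$} if,
for every $x\in A$ and every normal $p$ to $A$ at $x$, there is
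$\xi\in\bE$ with $\hat C(t,x,\xi)=0$ such that either
$$\ell(\xi)>0\ \mbox{ and }\ x+g(t,x,\xi)\in A,
\qquad\mbox{or}\qquad
\ell(\xi)=0\ \mbox{ and }\ p\cdot\hat g(t,x,\xi)\le0.$$
\end{defi}

This notion does not involve $f$, $\psi$ or $G$. There is no trap if
$\hat C>0$ on $S\times\bE$.

\begin{theo}\label{comp}
Assume (1)--(4). Let $u$ be a subsolution and $w\in\cC$ a supersolution
of (\ref{qvi}). If the set $\{u>w\}$ is not empty, then it contains
$\{\bar t\}\times A$ for some $\bar t\in[0,T]$ and some trap $A$ at time
$\bar t$.
\end{theo}

\begin{proof}
Write $w\ge-\theta\rho-M$ with $0\le\theta<1$.

\medskip\noindent\emph{Step 1: truncation of $u$.}
Let $b$ be the supremum of the times of the points of $\{u>w\}$. Choose
$h>0$ with $\nu_0:=1-4Kh>\theta$, and put $I=(b-h,b+h]\cap[0,T]$. Fix
$z_0\in I\times\R^m$ with $u(z_0)>w(z_0)$. On $I\times\R^m$ define
$$B(t,x)=M_1-\nu(t)\rho(x)-\frac1{t-b+h},\qquad
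\nu(t)=1-2K(t-b+h)\in[\nu_0,1],$$
where $M_1\ge0$ is so large that $B(z_0)\ge u(z_0)$. By (4), for all
$\tau$ and $\xi$,
\begin{equation}\label{barrier}
\partial_tB+DB\cdot f+\psi\ge2K\rho-K\rho-K\rho=0,\qquad
B(z)\le B(z^\xi)+C(z,\xi).
\end{equation}
Let $\Theta(r)=r$ for $r\le0$ and $\Theta(r)=1-e^{-r}$ for $r\ge0$ (a
transformation of Kruzhkov type), and set
$$U=B+\Theta(u-B).$$
Then $U$ is upper semicontinuous, $U\le\min(u,B+1)$ and $U(z_0)=u(z_0)$.
The map $(r,s)\mapsto s+\Theta(r-s)$ is nondecreasing in both variables
and commutes with the addition of a constant to both. Hence $U\le N[U]$.

Suppose that $U-\phi$ has a local maximum, equal to $0$, at a point
$z=(t,x)$ with $t<\min(T,b+h)$. Then $u-\tilde\phi$ has a local maximum
at $z$, where $\tilde\phi=B+\Theta^{-1}(\phi-B)$ is $C^1$ near $z$. At $z$
the derivatives of $\phi$ are those of $\mu\tilde\phi+(1-\mu)B$, with
$\mu=\Theta'(u(z)-B(z))\in(0,1]$. The subsolution property of $u$ and
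(\ref{barrier}) give $\partial_t\phi+D\phi\cdot f+\psi\ge0$ at $z$ for
some $\tau$.

\medskip\noindent\emph{Step 2: the set $A$.}
Fix $\lambda_0<1$ with $\lambda_0\nu_0>\theta$. For
$\lambda\in[\lambda_0,1]$,
$$\lambda U-w\le M_1+1+M-(\lambda_0\nu_0-\theta)\rho(x)
-\frac{\lambda_0}{t-b+h}.$$
So $\lambda U<w$ outside a compact set $Z\subset I\times\R^m$ which does
not depend on $\lambda$. Choose $\eta>0$ with $\eta(1+T)<U(z_0)-w(z_0)$.
Then choose $\lambda\in[\lambda_0,1)$ so close to $1$ that
\begin{equation}\label{lambda}
(1-\lambda)(|\psi|+|G|+|w|)\le\eta/2\quad\mbox{on }Z\times\cK
\end{equation}
and that $V=\lambda U-\eta(1+T-t)$ satisfies $V(z_0)>w(z_0)$. By Step 1
and Lemma \ref{lem:q}(a),
\begin{equation}\label{Vjump}
V(z)\le V(z^\xi)+\lambda C(z,\xi)\qquad(z\in I\times\R^m,\ \xi\in\bE).
\end{equation}
Also, at each local maximum of $V-\phi$ with $t<\min(T,b+h)$,
\begin{equation}\label{Vpde}
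\max_{\tau\in\cK}\,[\partial_t\phi+D\phi\cdot f+\lambda\psi]\ge\eta.
\end{equation}

The function $V-w$ attains its maximum $\Lambda>0$ over $I\times\R^m$, and
all maximum points lie in $Z$. Let $\bar t$ be the time of one of them,
and define the nonempty compact set
$$A=\{x\in\R^m:\ (V-w)(\bar t,x)=\Lambda\}.$$
On $\{\bar t\}\times A$ we have $\lambda(U-w)>\eta+(1-\lambda)w>0$ by
(\ref{lambda}). Hence $u>w$ there, and $\bar t\le b$.

It remains to prove that $A$ is a trap at time $\bar t$. Fix
$\bar x\in A$ and a normal $p=D\chi(\bar x)$, and put
$\bar z=(\bar t,\bar x)$. After subtracting from $\chi$ a constant and a
large multiple of $|x-\bar x|^2$, we may assume that $\chi(\bar x)=0$ and
$\chi<0$ on $A\setminus\{\bar x\}$.

\medskip\noindent\emph{Step 3: doubling the variables.}
If $\bar t=T$, let $I'=\{T\}$. Otherwise let $I'\subset I$ be a compact
interval which is a neighbourhood of $\bar t$ in $[0,T]$. Let $Y$ be the
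product of $I'$ and a closed ball that contains $A$ in its interior.

By (\ref{coer}) and (2), there is a compact set $\Xi\subset\bE$
containing every $\xi$ such that $w(z^\xi)+C(z,\xi)\le w(z)$ for some
$z\in Y$. Let $\omega$ be a nondecreasing modulus of continuity in $z$
for $f,\psi$ on $Y\times\cK$ and for $\hat g,\hat C$ on $Y\times\Xi$. Let
$L\ge1$ be a Lipschitz constant on $Y$ for (1) and (3).

For $n\ge1$, $\eps,\sigma>0$ and $z=(t,x)$, $\zeta=(s,y)$ in $Y$, set
$$\Phi(z,\zeta)=V(z)-w(\zeta)-(t-\bar t)^2+\frac{\chi(x)}n-\Pi(z,\zeta),
\qquad \Pi=\frac{|x-y|^2}{2\eps}+\frac{(t-s)^2}{2\sigma}.$$
The maximum of $\Phi$ on $Y\times Y$ is attained and is at least
$\Phi(\bar z,\bar z)=\Lambda$. At a maximum point we thus have
$\Pi\le c_0$, with $c_0$ independent of $n,\eps,\sigma$. Choose
$\sigma=\sigma(\eps)\le\eps$ so that $\omega(\sqrt{2c_0\sigma})\le\eps$.

Fix $n$ and let $\eps\to0$. The maximum points accumulate only on the
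diagonal. By upper semicontinuity, the upper limit of $\Phi+\Pi$ at these
points is at most $\max_{z\in Y}\Phi(z,z)$, which is at most $\max\Phi$.
Hence $\Pi\to0$. In the same way, $\limsup(V(z)-w(\zeta))\le\Lambda$. We
can therefore choose $\eps_n\le1/n$, $\sigma_n=\sigma(\eps_n)$ and a
maximum point $z_n=(t_n,x_n)$, $\zeta_n=(s_n,y_n)$ such that
\begin{equation}\label{errors}
\frac{d_n^2}{\eps_n}+\omega(|z_n-\zeta_n|)\le\frac1{n^2},\qquad
V(z_n)-w(\zeta_n)\le\Lambda+\frac1{n^2},
\end{equation}
where $d_n=L|x_n-y_n|+\omega(|t_n-s_n|)$.

From $\Phi(z_n,\zeta_n)\ge\Lambda$ and (\ref{errors}) we get
$t_n\to\bar t$, $V(z_n)-w(\zeta_n)\to\Lambda$ and $\chi(x_n)\ge-1/n$.
Since $|z_n-\zeta_n|\to0$, each cluster point of $(x_n)$ lies in
$A\cap\{\chi\ge0\}=\{\bar x\}$. Thus $z_n,\zeta_n\to\bar z$. From now on
$n$ is large.

Put $a_n=(t_n-s_n)/\sigma_n$ and $p_n=(x_n-y_n)/\eps_n$, so that
$|p_n|\le d_n/\eps_n$. Freezing one argument of $\Phi$ gives two test
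functions. One touches $w$ from below at $\zeta_n$ and has derivatives
$(a_n,p_n)$. The other touches $V$ from above at $z_n$ and has
derivatives $(a_n+2(t_n-\bar t),\,p_n-D\chi(x_n)/n)$. When $\bar t=T$,
they are test functions in the space variable only.

\medskip\noindent\emph{Step 4: the impulse term of $w$ is active.}
If $\bar t=T$, then $V(z_n)\le\lambda G(x_n)-\eta$, and (\ref{lambda})
gives
$$w(\zeta_n)-G(y_n)\le-\Lambda-\eta/2+o(1)<0.$$
If $\bar t<T$, then (\ref{Vpde}) provides $\tau_n\in\cK$ with
$a_n+p_n\cdot f(z_n,\tau_n)+\lambda\psi(z_n,\tau_n)\ge\eta-o(1)$. Since
$|f(z_n,\tau_n)-f(\zeta_n,\tau_n)|\le d_n$, it follows from
(\ref{lambda}) and (\ref{errors}) that
$$F(\zeta_n,a_n,p_n)\le-\eta/2+o(1)<0.$$
In both cases the supersolution property gives $Q[w](\zeta_n,p_n)\ge0$.
By Lemma \ref{lem:q}(b) there is $\xi_n$ with
$q[w](\zeta_n,p_n,\xi_n)\ge0$. Then $\xi_n\in\Xi$, and along a subsequence
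$\xi_n\to\xi$.

Let $\ell_n=\ell(\xi_n)$. Write $g_n,C_n,\hat g_n,\hat C_n$ for the values
at $(z_n,\xi_n)$, and add a prime for the values at $(\zeta_n,\xi_n)$. By
the choice of $\xi_n$ and (\ref{Vjump}),
\begin{equation}\label{gain}
V(t_n,x_n+g_n)-w(s_n,y_n+g_n')\ge V(z_n)-w(\zeta_n)+C_n'-\lambda C_n.
\end{equation}

\medskip\noindent\emph{Step 5: the limit impulse.}
Suppose first that $\ell(\xi)>0$. Letting $n\to\infty$ in (\ref{gain})
gives
$$(V-w)(\bar z^\xi)\ge\Lambda+(1-\lambda)C(\bar z,\xi).$$
Since $\Lambda$ is the maximum, $\hat C(\bar z,\xi)=0$ and
$\bar x+g(\bar z,\xi)\in A$. This is the first alternative of Definition
\ref{def:trap}.

Suppose now that $\ell(\xi)=0$. Then $g_n,g_n'\to0$, and
$|\hat g_n-\hat g_n'|\le d_n$ by (3). We claim that
\begin{equation}\label{key}
\hat C_n'-\lambda\hat C_n+\frac{r_n}n\le\frac{2d_n^2}{\eps_n},
\qquad\mbox{where }\ r_n=\int_0^1D\chi(x_n+sg_n)\cdot\hat g_n\,ds.
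\end{equation}
If $\ell_n>0$, the two points on the left of (\ref{gain}) lie in $Y$. The
value of $\Phi$ at this pair is at most $\Phi(z_n,\zeta_n)$, so
$$C_n'-\lambda C_n+\frac{\ell_nr_n}n
\le\frac{|x_n-y_n+g_n-g_n'|^2-|x_n-y_n|^2}{2\eps_n}
\le\frac{2\ell_nd_n^2+\ell_n^2d_n^2}{2\eps_n}.$$
Division by $\ell_n$ gives (\ref{key}). If $\ell_n=0$, then
$\hat C_n'\le-p_n\cdot\hat g_n'$ by the choice of $\xi_n$, and Lemma
\ref{lem:q}(a) applied to $V$ gives
$-\lambda\hat C_n+r_n/n\le p_n\cdot\hat g_n$. The sum of these two
inequalities gives (\ref{key}) again.

By (\ref{key}) and (\ref{errors}),
$$(1-\lambda)\hat C_n+\frac{r_n}n\le\frac2{n^2},
\qquad\mbox{while}\qquad r_n\to p\cdot\hat g(\bar z,\xi).$$
Letting $n\to\infty$ shows that $\hat C(\bar z,\xi)=0$. Since
$\hat C_n\ge0$, we also have $r_n\le2/n$, and so
$p\cdot\hat g(\bar z,\xi)\le0$. This is the second alternative of
Definition \ref{def:trap}. Hence $A$ is a trap.
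\end{proof}

\subsection{Continuity of the value function and uniqueness}

We can now state the main theorem.

\begin{theo}\label{main}
Under (1)--(5), the following are equivalent:
\begin{enumerate}
\item[(a)] there is no trap at any time $t\in[0,T]$;
\item[(b)] $u\le w$ on $S$ for every subsolution $u$ and every
supersolution $w\in\cC$ of (\ref{qvi}).
\end{enumerate}
When they hold:
\begin{enumerate}
\item[(i)] $v$ is continuous on $S$ and is the only solution of
(\ref{qvi}) in $\cC$;
\item[(ii)] $v$ is the only continuous function in $\cC$ that solves
(\ref{qvi}) for $t<T$ and equals $G_1$ at $t=T$;
\item[(iii)] $v_n\to v$ locally uniformly, and the value $v^\eps$ of the
game with impulse cost $C+\eps$ tends to $v$ locally uniformly as
$\eps\downarrow0$.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem \ref{comp} shows that (a) implies (b). Conversely, let $A$ be a
trap at time $\bar t$, and take $\mu<\min_Av_*(\bar t,\cdot)$. Define
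$w=\mu$ on $\{\bar t\}\times A$ and $w=v_*$ elsewhere. This function is
lower semicontinuous and belongs to $\cC$. We check that it is a
supersolution.

Near a point outside $\{\bar t\}\times A$ we have $w=v_*$, and
$Q[w]\ge Q[v_*]$ at that point because $w\le v_*$ everywhere. So the
required inequality follows from Theorem \ref{exist}. If $\phi$ touches
$w$ from below at $(\bar t,x)$ with $x\in A$, then its space gradient $p$
is a normal to $A$ at $x$. The impulse $\xi$ of Definition \ref{def:trap}
then satisfies $q[w]((\bar t,x),p,\xi)\ge0$. Thus $w$ is a supersolution.
The subsolution $v^*$ exceeds $w$ on $\{\bar t\}\times A$, so (b) fails.

Assume now (a) and (b). Theorems \ref{bounds} and \ref{exist} give
$v^*\le v_*$, so $v$ is continuous. If $w\in\cC$ is a solution, then
$w^*\le v\le w_*$. This proves (i).

In particular $G_1$ is continuous. By Remark \ref{rem:def}, a function as
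in (ii) is a solution in the sense of Definition \ref{def:visc} with $G_1$
in place of $G$. So is $v$. Theorem \ref{comp}, applied with $G_1$, gives
(ii).

Finally, $\bar v\le v$ by (b) and Theorem \ref{exist}. Since $v\le v_n$
and $v$ is continuous, $v_n\to v$ locally uniformly. The inequalities
$v\le v^\eps\le v_n+n\eps$ complete the proof of (iii).
\end{proof}

The necessity of (a) refers to the comparison of semicontinuous
functions. We do not claim that every trap produces a second continuous
solution.

\subsection{Applications}

\begin{cor}\label{cor:classical}
Assume (1)--(5) with $\ell\equiv1$. The classical QVI (\ref{cqvi})
satisfies the comparison principle (b) if and only if there do not exist
$t\in[0,T]$, a bounded sequence $(x_k)_{k\geq0}$ and impulses
$\xi_k\in\bE$ such that
$$x_{k+1}=x_k+g(t,x_k,\xi_k),\qquad C(t,x_k,\xi_k)=0\qquad(k\ge0).$$
\end{cor}

\begin{proof}
Starting in a trap and applying Definition \ref{def:trap} repeatedly with
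$p=0$ produces such a sequence. Conversely, given such a sequence, the
$\xi_k$ stay in a compact set by (2). By continuity of $g$ and $C$, the
closure of $\{x_k\}$ is a trap.
\end{proof}

Impulses of zero cost are thus allowed. For instance, a single impulse on
$\R$ with $g=-1$ and $C=\min\{1,(2-x)^+\}$ has no trap. On the other hand,
it is not enough to exclude finite loops of zero cost. If a single
impulse rotates $\R^2$ by an irrational fraction of a turn at the cost
$|1-|x|^2|$, then there is no such loop, but the unit circle is a trap.

\begin{cor}\label{cor:fixed}
Assume (1), and (2) with $\ell\equiv1$ and $\bE$ compact. Suppose that
$f$ has linear growth, that $\psi$ and $G$ are bounded from below, and
that $C\ge\alpha>0$.
\begin{enumerate}
\item[(i)] The value function is continuous, and it is the only solution
of (\ref{cqvi}) that is bounded from below.
\item[(ii)] Suppose also that $|g|\le L(1+|x|)$ with $L>0$, and let
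$\kappa_*=\alpha/\log(1+L)$. If $0\le\kappa<\kappa_*$, then $v$ is the
only solution $w$ for which $w+\kappa\log(1+|x|)$ is bounded from below.
\item[(iii)] For all $\alpha,L>0$, the conclusion of (ii) can fail for
$\kappa=\kappa_*$, even among continuous functions and with $f=\psi=G=0$.
\end{enumerate}
\end{cor}

\begin{proof}
There is no trap, and (5) holds for any $\rho$ as in (4). For (i) and
(ii) it is therefore enough to construct a suitable $\rho$.

(i) Let $R_0=1$. Choose $R_{k+1}\ge2R_k$ so that $|x+g|\le R_{k+1}$
whenever $|x|\le R_k$. Let $\vartheta$ be smooth and nondecreasing, equal
to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$\rho(x)=1+\frac\alpha2\sum_{k\ge0}\vartheta(|x|/R_k).$$
If $k$ is the least index with $|x|\le R_k$, then
$\rho(x)\ge1+\alpha(k-1)/2$ and $\rho(x+g)\le1+\alpha(k+1)/2$. So
$\rho(x+g)-\rho(x)\le\alpha$. Moreover $(1+|x|)|D\rho(x)|$ is bounded.
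Hence (4) holds.

(ii) Take $\rho=1+\kappa_*\log(1+\langle x\rangle)$. Since
$1+\langle x+g\rangle\le(1+L)(1+\langle x\rangle)$, condition (4) holds.
The functions in question belong to $\cC$, with $\theta=\kappa/\kappa_*$.

(iii) Let $m=1$ and $f=\psi=G=0$. Take a single impulse with $g=L(1+x^+)$
and $C=\alpha$, so that $v=0$. Put $H(x)=\kappa_*\log(1+x^+)$ and
$$w(t,x)=\min\Big\{0,\ \frac1{T-t}-H(x)\Big\}\quad(t<T),\qquad w(T,x)=0.$$
This function is continuous, is not identically zero, and is at least
$-\kappa_*\log(1+|x|)$. We have $H(x+g)-H(x)\le\alpha$, with equality for
$x\ge0$. Hence $w\le N[w]$. Since $w$ is nondecreasing in $t$, it is a
subsolution. Where $H(x)<1/(T-t)$, it vanishes locally and so satisfies
$F=0$. At the other points with $t<T$ we have $x>0$ and $w=N[w]$. Thus $w$
is also a supersolution.
\end{proof}

\begin{cor}\label{cor:prop}
Assume (1), with $f$ of linear growth and $\psi,G$ bounded from below.
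Let $E=\R^d\setminus\{0\}$, $0<\beta\le1$, and
$$g(t,x,\xi)=\Gamma(t,x)\xi,\qquad
C(t,x,\xi)=c(t,x,\xi/|\xi|)\,|\xi|^\beta.$$
Suppose that $c$ is continuous with $c\ge c_0>0$, and that the matrix
$\Gamma$ is continuous, locally Lipschitz in $x$ uniformly in $t$, and
satisfies $\|\Gamma\|\le L(1+|x|)$ with $L>0$. Then $v$ is continuous, and
it is the only solution bounded from below of (\ref{qvi}) with
$\ell=\min(|\xi|^\beta,1)$. In contrast, $v-k(T-t)$ solves the classical
QVI (\ref{cqvi}) for every $k\ge0$.
\end{cor}

\begin{proof}
Write $\xi=re$ with $|e|=1$, and let $\bE$ be the set of pairs $(r,e)$
with $r\ge0$ and $|e|=1$. With the convention $r^0=1$,
$$\hat g=\max(r^{1-\beta},r)\,\Gamma e,\qquad
\hat C=\max(1,r^\beta)\,c\ge c_0.$$
So (2) and (3) hold, and there is no trap. Take
$\rho=1+\kappa\log(1+\langle x\rangle)$ with $\kappa=c_0\beta L^{-\beta}$.
Then
$$\rho(x+g)-\rho(x)\le\kappa\log(1+Lr)\le\kappa(Lr)^\beta/\beta\le C.$$
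Hence (4) and (5) hold, and Theorem \ref{main} applies. Finally,
$w=v-k(T-t)$ is a continuous subsolution. Letting $\xi\to0$ gives
$N[w]\le w$, so $w$ is also a supersolution of (\ref{cqvi}).
\end{proof}

\begin{rem}
Theorem \ref{main} also covers costs that are unbounded from below. In a
hedging game of the type studied in \cite{EB}, let $x_1$ be the logarithm
of the price and $x_2$ the amount invested. Then
$$f=(\tau,\tau x_2),\quad\psi=-\tau x_2,\quad g=(0,\xi),\quad
C=c_+\xi^++c_-\xi^-,$$
where $c_\pm>0$ and $\cK$ is a compact interval containing $0$. The
theorem applies to every continuous $G$ bounded from below, with
$\ell=\min(|\xi|,1)$, $\rho=1+\min(c_+,c_-)\langle x\rangle$ and
$\tau_0=0$.

Similarly, suppose as in \cite{P} that $|x+g|\le\max(R,|x|)$, that $f$ has
linear growth, and that $\psi,G$ have polynomial growth. Then (4) and (5)
hold for every $C\ge0$, with $\rho=1+((|x|-R)^+)^j$ and $j$ large.
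\end{rem}

The last two examples show that (4) cannot be omitted and that Lipschitz
continuity in (3) cannot be weakened to H\"older continuity. In both,
$m=1$, $f=\psi=0$, and there is no trap.

\begin{exa}\label{ex:infty}
Let $\ell\equiv1$, $g=1$, $C=\arctan(x+1)-\arctan x>0$ and $G=-\arctan x$.
Then $N[G]=G$ and $G_1=G$. For every $k\ge0$, the function $G(x)-k(T-t)$
is a bounded smooth solution of (\ref{cqvi}) with terminal value $G_1$.
Here infinity is reached at finite cost, so (4) fails. These data satisfy
the assumptions listed in \cite[Section 2.2]{EA2}.
\end{exa}

\begin{exa}
Let $0<\beta<1$, $E=(0,1]$, $\bE=[0,1]$, $\ell=C=\xi$ and
$g=\xi\min(1,|x|^\beta)$. Let $G=c(1-x)^+$ with $c>1/(1-\beta)$. All the
assumptions except (3) hold, with $\rho=\langle x\rangle$. The state
cannot leave $0$, so $v(t,0)=c$. From $x\in(0,1)$, chains of small
impulses lead to $1$, and their costs are Riemann sums of
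$\int_x^1s^{-\beta}ds$. Hence $v(t,x)\le1/(1-\beta)<c$, and $v$ is
discontinuous.
\end{exa}

\begin{thebibliography}{99}

\bibitem{Au} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, 1991.

\bibitem{Az} P. Azimzadeh, A zero-sum stochastic differential game with
impulses, precommitment, and unrestricted cost functions,
arXiv:1609.09092.

\bibitem{B} G. Barles, Deterministic impulse control problems,
\emph{SIAM J. Control Optim.} 23 (1985), 419--432.

\bibitem{BI} G. Barles and C. Imbert, Second-order elliptic
integro-differential equations: viscosity solutions' theory revisited,
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 25 (2008), 567--585.

\bibitem{BP} G. Barles and B. Perthame, Discontinuous solutions of
deterministic optimal stopping time problems, \emph{RAIRO Mod\'el. Math.
Anal. Num\'er.} 21 (1987), 557--579.

\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and
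Quasi-Variational Inequalities}, Gauthier-Villars, 1984.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to
viscosity solutions of second order partial differential equations,
\emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{EA} B. El Asri, Deterministic minimax impulse control in finite
horizon: the viscosity solution approach, \emph{ESAIM Control Optim.
Calc. Var.} 19 (2013), 63--77. We refer to the arXiv version of March
2010.

\bibitem{EA2} B. El Asri, Minimax impulse control problems in finite
horizon, arXiv:1305.0914.

\bibitem{EF} N. El Farouq, Degenerate first-order quasi-variational
inequalities: an approach to approximate the value function,
\emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{EBB} N. El Farouq, G. Barles and P. Bernhard, Deterministic
minimax impulse control, \emph{Appl. Math. Optim.} 61 (2010), 353--378.

\bibitem{EB} N. El Farouq and P. Bernhard, Proportional transaction costs
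in the robust control approach to option pricing: the uniqueness theorem,
\emph{Appl. Math. Optim.} 72 (2015).

\bibitem{FS} A. Fathi and A. Siconolfi, PDE aspects of Aubry--Mather
theory for quasiconvex Hamiltonians, \emph{Calc. Var. Partial
Differential Equations} 22 (2005), 185--228.

\bibitem{IK} H. Ishii and S. Koike, Viscosity solutions of a system of
nonlinear second-order elliptic PDEs arising in switching games,
\emph{Funkcial. Ekvac.} 34 (1991), 143--155.

\bibitem{LT} T. M. L\^e and S. Tapia-Garc\'ia, On (discounted) global
Eikonal equations in metric spaces, arXiv:2410.00530.

\bibitem{P} M. Perninge, Zero-sum stochastic differential games of
impulse versus continuous control by FBSDEs, arXiv:2112.09350.

\bibitem{Y} J. Yong, Zero-sum differential games involving impulse
controls, \emph{Appl. Math. Optim.} 29 (1994), 243--261.

\end{thebibliography}

\end{document}
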